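# Almost Everywhere Convergence and Divergence of $L_2$Boosting with Trees and Tree-type Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

$L_2$Boosting with trees converges in mean square. We ask whether its prediction at a given point converges. For one predictor it does, almost everywhere, for every design and every square-integrable target: the boosting path obeys a martingale-type maximal inequality. This extends to stumps in any dimension with independent or correlated Gaussian predictors. With two predictors and three or more terminal nodes it fails. For a design density arbitrarily close in $L_1$ to the uniform one, the fits of a generic continuous function, or of a generic indicator, oscillate between $-\infty$ and $+\infty$ at almost every point, whatever the shrinkage. For samples, the same dichotomy decides whether the number of iterations may vary freely with the predictor.

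**Key Words:** boosting, early stopping, matching pursuit, maximal inequality, pointwise convergence, regression trees

**Heading:** Pointwise Behavior of Boosting

## 1 Introduction

$L_2$Boosting (Friedman, 2001) repeatedly fits a simple learner to the current residuals. Its population version is the matching pursuit of Mallat and Zhang (1993), whose convergence in norm goes back to Jones (1987). Bühlmann (2002) used this connection to prove consistency for arbitrary predictors and square-integrable regression functions, and he compared regression trees, $\pm1$-trees, rectangle indicators and complementary pairs of rectangles. Later work treats other losses (Zhang and Yu, 2005), many predictors (Bühlmann, 2006), other greedy updates (Barron et al., 2008) and the sharp worst-case rate (Klusowski and Siegel, 2023).

These results concern integrated errors. They do not say whether the prediction for one individual $x$ settles down as more trees are added. The distinction matters when the number of iterations depends on $x$, as in the method of Ibragimov and Gusev (2024). A guarantee for all such choices needs a supremum over the iterations *inside* the integral.

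The closest results known to us are for orthonormal bases, where matching pursuit sorts the coefficients by size. The resulting series converges almost everywhere for wavelets (Tao, 1996) and can diverge almost everywhere for the trigonometric system (Körner, 1996). Trees form a redundant dictionary: the coefficients have no closed form, they need not decrease, and a step can undo earlier ones.

We answer the question for all four learners of Bühlmann (2002). Convergence holds almost everywhere for every design if there is one predictor. It fails in every higher dimension once the learner can represent an interaction. The failure occurs even in classification with Bayes error zero, where almost every point changes its predicted label infinitely often. Section 4 explains the two mechanisms.

## 2 $L_2$Boosting with tree-type learners

Let $X=(X^{(1)},\ldots,X^{(p)})$ have distribution $P$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$. Fix $d\ge2$. A *leaf* $\mathcal R$ is an intersection of at most $d-1$ sets $\{x_j\le t\}$ or $\{x_j>t\}$, that is, a terminal node of a binary tree with at most $d$ terminal nodes. A *learner* is one of the following classes $\mathcal G$:

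- regression trees with at most $d$ terminal nodes;
- rectangle indicators $\theta\mathbf 1_{\mathcal R}$, with $\mathcal R$ a leaf;
- complementary pairs $\theta_1\mathbf 1_{\mathcal R}+\theta_2\mathbf 1_{\mathcal R^c}$;
- real multiples of $\pm1$-trees with at most $d$ terminal nodes.

For $d=2$ we speak of stumps. Put $\mathcal D=\{g\in\mathcal G;\ \|g\|=1\}$ and
$$\|r\|_*=\sup_{g\in\mathcal D}\langle r,g\rangle,\qquad \|u\|_{\mathcal A}=\inf\Big\{\sum|c_i|;\ u=\sum c_ig_i\ \text{a.e.},\ g_i\in\mathcal D\Big\},$$
with finite sums. Then $|\langle r,u\rangle|\le\|r\|_*\|u\|_{\mathcal A}$.

Let $\kappa(\mathcal R)=1$ for $\pm1$-trees and $\kappa(\mathcal R)=P(\mathcal R)^{1/2}$ for the other learners. With $0/0=0$,
$$\|\mathbf 1_{\mathcal R}\|_{\mathcal A}\le\kappa(\mathcal R),\qquad \|r\|_*\le d\,\sup_{\mathcal R}|\langle r,\mathbf 1_{\mathcal R}\rangle|/\kappa(\mathcal R).\tag{2.1}$$
For $\pm1$-trees, the first bound holds because $\mathbf 1_{\mathcal R}$ is the average of two of them. The second holds because each $g\in\mathcal D$ is a sum of at most $d$ terms $\theta\mathbf 1_{\mathcal R}$ with $|\theta|\kappa(\mathcal R)\le1$.

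**Population algorithm** for $f\in L_2(P)$, with shrinkage $0<\nu\le1$.

*Step 1 (initialization).* Put $F_0=0$. Throughout, $R^mf=f-F_m$.

*Step 2.* Given $F_{m-1}$, take any $g_m\in\mathcal D$ with $\lambda_m:=\langle R^{m-1}f,g_m\rangle\ge\frac12\|R^{m-1}f\|_*$, and put $F_m=F_{m-1}+\nu\lambda_mg_m$.

*Step 3 (iteration).* Carry out Step 2 for $m=1,2,\ldots$

Least squares fitting over $\mathcal G$ is the case $\lambda_m=\|R^{m-1}f\|_*$. The factor $\frac12$ permits inexact search (cf. Temlyakov, 2000), and our results hold for every admissible sequence of choices.

The *sample algorithm* uses i.i.d. data $(X_i,Y_i)$, $i\le n$. It replaces $P$ by the empirical distribution $P_n$ and $f$ by the responses, averaged over tied predictors. We assume a measurable selection rule and denote the fits by $\hat F_m$.

## 3 Convergence and divergence

We begin with one predictor, where no regularity condition is needed.

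**Theorem 1** *Let $p=1$. For every $P$, every $f\in L_2(P)$, every learner and all $0\le k\le M$,*
$$\Big\|\max_{k\le m\le M}|F_m-F_k|\Big\|^2\le C_d\big(\|R^kf\|^2-\|R^Mf\|^2\big),\tag{3.1}$$
*where $C_d$ depends only on $d$. Consequently $F_m\to f$ $P$-almost everywhere.*

All proofs are in section 6. If the $F_m$ were conditional expectations of $f$ on nested partitions, (3.1) would be Doob's inequality. The constant does not depend on the shrinkage.

For stumps in higher dimensions we assume, for all $i\ne j$:

(D1) The law of $(X^{(i)},X^{(j)})$ has a square-integrable density with respect to the product of its marginals.

(D2) For each $t$, the function $x\mapsto\mathbb P[X^{(i)}\le t\mid X^{(j)}=x]$ has a monotone version.

Condition (D1) is familiar from Breiman and Friedman (1985). Both conditions hold for independent predictors and for every non-degenerate Gaussian design.

**Theorem 2** *Let $d=2$, let $p$ be arbitrary, and assume (D1) and (D2). Let $f^*$ be the best additive approximation of $f\in L_2(P)$. Then*
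$$\Big\|\sup_{m\ge k}|F_m-f^*|\Big\|\le C_P\|F_k-f^*\|\qquad(k\ge0),$$
*and $F_m\to f^*$ $P$-almost everywhere.*

One more terminal node changes the answer.

**Theorem 3** *Let $0<\epsilon\le1/2$. There are a distribution $P$ on $[0,1]^2$, with uniform marginals and a Lebesgue density at least $1-\epsilon$, and a class $\mathcal F$ of $[0,1]$-valued functions with the following properties.*

*(i) For every $f\in\mathcal F$, every learner with $d\ge3$ and every $\nu$, we have $\|F_m-f\|\to0$, but*
$$\limsup_m F_m(x)=+\infty,\qquad\liminf_mF_m(x)=-\infty\qquad\text{for almost every }x.$$

*(ii) $\mathcal F$ contains a dense $G_\delta$ subset of the continuous $[0,1]$-valued functions, in the supremum metric, and a dense $G_\delta$ subset of the indicator functions, in the $L_2(P)$ metric.*

*Assertion (i) persists if any finite number of independent uniform predictors is added.*

**Remark 1.** Divergence requires very slow convergence in norm. For any learner and any $P$, let $f^*$ be the $L_2$ limit of $F_m$. If $\|F_m-f^*\|=O((\log m)^{-1-\eta})$ for some $\eta>0$, then $F_m\to f^*$ almost everywhere. Theorems 1 and 2 need no such rate.

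We turn to samples. Below, $f(x)=\mathbb E[Y|X=x]$, and $X$ is a new predictor variable, independent of the data.

**Theorem 4** *(i) Let $p=1$ and $\mathbb EY^2<\infty$. For every learner and all $k_n\le m_n$ with $k_n\to\infty$ and $m_n=o(n)$,*
$$\max_{k_n\le m\le m_n}|\hat F_m(X)-f(X)|=o_P(1).$$

*(ii) Let $P$ and $f\in\mathcal F$ be as in Theorem 3, with $Y\in\{0,1\}$ and $d\ge3$. For every $m_n\to\infty$ there is $k_n\to\infty$, $k_n\le m_n$, such that in probability*
$$\max_{k_n\le m\le m_n}\hat F_m(X)\to+\infty,\qquad\min_{k_n\le m\le m_n}\hat F_m(X)\to-\infty.$$

For binary $Y$, part (i) shows that every choice $m(x)\in[k_n,m_n]$, however it depends on the data, gives a Bayes risk consistent classifier $\mathbf 1[\hat F_{m(x)}(x)>1/2]$. In part (ii), with $f$ an indicator, the Bayes risk is zero and the worst such choice has risk tending to one. This does not say that any particular stopping rule fails.

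**Remark 2.** Part (ii) also holds if terminal nodes must contain at least $N_{node}=o(n)$ observations. It therefore applies with $d=p+1=3$, $n^{-2/3}N_{node}\to\infty$ and $m_n=o(\log n)$. This is the setting in which Bühlmann (2002, Theorem 2) obtains consistency for a common number of iterations.

## 4 One predictor versus two

This section is informal and is not used in the proofs.

### 4.1 Maxima of step functions

In one dimension, the maximum of several step functions has no new split points. It is therefore about as cheap in $\|\cdot\|_{\mathcal A}$ as the steps that produced it. A remainder with small $\|\cdot\|_*$ is nearly orthogonal to such a maximum, which substitutes for the martingale property. Since $\|R^mf\|_*$ can go up as well as down, we use this observation on the nested excursions of that sequence above dyadic levels.

### 4.2 Variables that only rectangles can see

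In two dimensions, a discrete variable $Z_i$ can be stored as the sum of a digit of $X^{(1)}$ and a digit of $X^{(2)}$, as in additive secret sharing. We list the digits in opposite orders, as in the Hammersley point set. A rectangle that reveals two of the $Z_i$ must then be extremely small, and boosting is forced to fit additive models in $Z_1,\ldots,Z_k$ for $k=1,2,\ldots$ in turn.

We make the $Z_i$ dependent only on a rare event, and take the indicator of that event as the target. Each new variable explains a little more of the event and forces a refit of the component in $Z_1$. This refit affects ordinary points too, and it can be made to follow a badly ordered orthogonal series.

## 5 Conclusions

Mean square convergence of tree boosting holds in every dimension. Convergence almost everywhere, for all designs and targets and with $d\ge3$, holds only in dimension one. Table 5.1 compares the results.

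| reference | learner or basis | design | conclusion |
|---|---|---|---|
| Bühlmann | tree-type | arbitrary | convergence in $L_2$ |
| Tao | wavelets | Lebesgue, $p=1$ | convergence a.e. |
| Körner | trigonometric | Lebesgue, $p=1$ | divergence a.e. can occur |
| Theorem 1 | tree-type | arbitrary, $p=1$ | convergence a.e. |
| Theorem 2 | stumps | (D1), (D2), any $p$ | convergence a.e. |
| Theorem 3 | tree-type, $d\ge3$ | near uniform, $p\ge2$ | divergence a.e. can occur |

Table 5.1: Modes of convergence of greedy expansions.

Our construction gives no upper bound on the density. We leave open the exactly uniform design with $p\ge2$ and $d\ge3$. Trees grown by recursive splitting are covered only when they satisfy Step 2, as stumps always do.

## 6 Proofs

### 6.1 Estimates for a general dictionary

Step $m$ lowers the squared norm of the remainder by $\nu(2-\nu)\lambda_m^2$. Hence
$$\nu\sum_{k<m\le M}\lambda_m^2\le\|R^kf\|^2-\|R^Mf\|^2,\qquad\|F_m\|_{\mathcal A}\le\sqrt{\nu m}\,\|f\|.\tag{6.1}$$
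Also $\|R^{m-1}f\|_*\le2\lambda_m$ and $\|R^mf\|_*\le3\lambda_m$. The first lemma is a quantitative form of the argument of Jones (1987). For $0<\tau\le1$ put $T_\tau=\lceil e^{64/\tau^2}\rceil$ and $\delta(\tau)=\tau/(6\sqrt{T_\tau})$. The function $\delta$ is increasing.

**Lemma 1** *(i) For every $u$ and $k\ge2$,*
$$\|R^kf\|^2\le\|f-u\|^2+4\|f\|\big(\nu^{-1/2}\|u\|_{\mathcal A}+\|f\|\big)/\sqrt{\log k}.$$
*In particular, $F_k$ converges in norm to the projection of $f$ onto the closed span of $\mathcal D$.*

*(ii) Suppose that $\|f\|\le1$, $A\ge1$, $\|u\|_{\mathcal A}\le A$ and $A\|f-u\|_*\le\delta(\tau)$. Then $\|F_m-u\|^2\le\tau$ for some $m\in[A^2,\,2T_\tau A^2/\nu]$.*

Proof: Let $m_0\ge1$ and $T\ge2$ be integers. By (6.1) and $\sum_{m_0\le m<Tm_0}1/m\ge\log T$, some $m\in[m_0,Tm_0)$ satisfies
$$\|R^mf\|_*\le2\|f\|/\sqrt{\nu m\log T}.$$
For (i), take $m_0=1$ and $T=k$, and use $\|R^kf\|^2\le\|R^mf\|^2\le\|f-u\|^2+2\langle R^mf,u-F_m\rangle$.

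For (ii), take $m_0=\lceil A^2/\nu\rceil$ and $T=T_\tau$. Then $\|u-F_m\|_{\mathcal A}\le2\sqrt{\nu m}\le2\sqrt{2T}A$, so
$$\|u-F_m\|^2=\langle R^mf-(f-u),u-F_m\rangle\le4/\sqrt{\log T}+2\sqrt{2T}\,\delta(\tau)\le\tau.\qquad\square$$

*Proof of Remark 1:* Put $e_m=\|F_m-f^*\|^2$, so that $\|R^kf\|^2-\|R^Mf\|^2=e_k-e_M$. Let $a$ minimize $\|R^af\|_*$ over $[k,M]$. For $m\in\{k,M\}$, (6.1) gives
$$\|F_m-F_a\|^2=\|R^mf\|^2-\|R^af\|^2+2\langle R^af,F_m-F_a\rangle\le5(e_k-e_M).$$
Thus $\|F_M-F_k\|^2\le20(e_k-e_M)$. The Rademacher–Menshov decomposition into dyadic blocks yields
$$\Big\|\max_{2^j\le m\le2^{j+1}}|F_m-F_{2^j}|\Big\|^2\le20(j+1)^2(e_{2^j}-e_{2^{j+1}}).$$
Both this bound and $e_{2^j}$ are summable in $j$. $\square$

### 6.2 The maximal inequality

Let $p=1$. Step functions are left-continuous and have finitely many jumps. For a vector $\Phi=(\Phi_i)$ of step functions write $|\Phi|=\max_i|\Phi_i|$. We define a seminorm $N$ in two cases.

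*Case I: $\pm1$-trees, or $d=2$.* Let $L_t$ be the less probable of $(-\infty,t]$ and $(t,\infty)$, and put
$$N(\Phi)=\int|\Phi|\,dP+\sum_t\kappa(L_t)\,|\Phi(t+)-\Phi(t)|.$$

*Case II: the other learners, with $d\ge3$.* Let $\tilde\Phi$ be the composition of $\Phi$ with the quantile function of $P$. Summing over the dyadic intervals $D\subseteq(0,1)$, put
$$N(\Phi)=\int|\Phi|\,dP+\sum_D|D|^{-3/2}\iint_{D\times D}|\tilde\Phi(s)-\tilde\Phi(t)|\,ds\,dt.$$

In both cases $N$ combines terms $|\Phi(x)|$ and $|\Phi(x)-\Phi(y)|$ with non-negative weights. Bounds that hold for both kinds of term therefore pass to $N$.

**Lemma 2** *For $g\in\mathcal D$, $r\in L_2(P)$, a scalar step function $u$ and a vector $\Phi$ of step functions:*

*(i) $N(g)\le30d$;*

*(ii) $|\langle r,u\rangle|\le20\|r\|_*N(u)$;*

*(iii) $\int|\Phi|^2dP\le20\,\theta N(\Phi)$ whenever $\theta>0$ and $\max_i\|\Phi_i\|_*\le\theta$.*

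Part (iii) is a vector-valued relative of the improved Sobolev inequalities (cf. Ledoux, 2003). It is essential that the constant does not depend on the number of components.

Proof in Case I: A $\pm1$-tree has $N\le2d-1$, and a stump of norm one has $N\le3$. This is (i).

Write $u=c_0+\sum_tc_t\mathbf 1_{L_t}$, where $|c_t|$ is the size of the jump at $t$. Integration shows that $|c_0|\le N(u)$. Hence $\|u\|_{\mathcal A}\le2N(u)$, which gives (ii) with constant 2.

For (iii), let $\gamma$ be the polygon through the successive values of $\Phi$, parametrized by arc length in the maximum norm and held constant beyond its ends. Then $\gamma$ is 1-Lipschitz, and $\Phi=\gamma\circ\ell$ for a step function $\ell$ with jumps $|\Phi(t+)-\Phi(t)|$. Choose measurably a signed coordinate vector $e(s)$ with $e(s)\cdot\gamma(s)=|\gamma(s)|$, and set
$$\psi(s)=\int_{|s'-s|\le|\gamma(s)|/4}e(s')\,ds'.$$
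In this integral $e(s')\cdot\gamma(s)\ge|\gamma(s)|-2|s-s'|\ge|\gamma(s)|/2$. So $\psi\cdot\gamma\ge|\gamma|^2/4$. In the $\ell_1$ norm, $\psi$ is bounded by $|\gamma|/2$ and is $\frac52$-Lipschitz. Therefore $\sum_iN(\psi_i\circ\ell)\le\frac52N(\Phi)$, and
$$\int|\Phi|^2dP\le4\sum_i\langle\Phi_i,\psi_i\circ\ell\rangle\le20\,\theta N(\Phi).$$

Proof in Case II: Let $I$ be an interval of probability $a$. At most two dyadic intervals of length $2^{-j}$ contribute to $N(\mathbf 1_I)$, each by at most $2\min(2^{-j/2},a2^{j/2})$. Thus $N(\mathbf 1_I)\le30\sqrt a$, and (i) follows.

By (2.1) and passage to limits, $|\langle r,\mathbf 1_I\rangle|\le\|r\|_*P(I)^{1/2}$ for all intervals $I$, including points. An interval in $(0,1)$ consists of the quantile preimage of an interval and parts of the preimages of at most two atoms. If $E_j$ denotes averaging over the dyadic intervals of length $2^{-j}$, it follows that
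$$|E_j\tilde r|\le2\cdot2^{j/2}\|r\|_*.$$
The definition of $N$ gives
$$\int|\tilde\Phi|+\sum_{j\ge0}2^{j/2}\int|\tilde\Phi-E_j\tilde\Phi|\le N(\Phi).$$
Now (ii) follows from the telescoping identity
$$\langle r,u\rangle=(E_0\tilde r)(E_0\tilde u)+\sum_{j\ge0}\int(E_{j+1}\tilde r)(\tilde u-E_j\tilde u).$$
For (iii), put $y_j=2\cdot2^{j/2}\theta$. If $y\ge y_j$, then $(|\tilde\Phi|-y)^+\le|\tilde\Phi-E_j\tilde\Phi|$. Splitting the outer integral at the points $y_j$, we get
$$\int|\tilde\Phi|^2=2\int_0^\infty\Big(\int(|\tilde\Phi|-y)^+\Big)dy\le4\theta N(\Phi).\qquad\square$$

**Lemma 3** *Let $r_0,\ldots,r_M\in L_2(P)$ be any sequence whose increments $h_m=r_m-r_{m-1}$ are step functions. Then, with an absolute constant $C$,*
$$\Big\|\max_m|r_m-r_0|\Big\|^2\le C\sum_{m=1}^MN(h_m)\big(\|r_{m-1}\|_*+\|r_m\|_*\big).$$

Proof: Take positive numbers $\mu_m\ge\|r_m\|_*$. We claim that if $\mu_a\le\theta\le\mu_m$ for all $a<m\le b$, then
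$$\Big\|\max_{a\le m\le b}(r_m-r_a)\Big\|^2\le660\sum_{a<m\le b}N(h_m)(2\mu_m-\theta).\tag{6.2}$$
If $\theta>\max_m\mu_m$, then $a=b$ and there is nothing to prove. It thus suffices to deduce the claim for $\theta$ from the claim for $2\theta$.

Let $a=t_0<\cdots<t_q$ be the indices in $[a,b]$ with $\mu_m\le2\theta$, and put $t_{q+1}=b+1$. Define
$$\Phi_i=r_{t_i}-r_a,\qquad S_i=\max_{t_i\le m<t_{i+1}}(r_m-r_{t_i})\ge0,\qquad\psi_i=\Big(S_i-\max_{j\ne i}S_j\Big)^+,$$
where an empty maximum is zero. The maximum in (6.2) is $S=\max_i(\Phi_i+S_i)\ge0$. Pointwise,
$$S^2\le\sum_iS_i^2+2\sum_i\Phi_i\psi_i+3|\Phi|^2.\tag{6.3}$$
To see this, let $S_i$ be largest and put $s=\max_{j\ne i}S_j$. Then $S_i=s+\psi_i$, and the other $\psi_j$ vanish. If $S=\Phi_i+S_i$, expand the square and use $2\Phi_is\le|\Phi|^2+s^2$. Otherwise $S^2\le2|\Phi|^2+2s^2$, whereas the right side of (6.3) is at least $2s^2+(\psi_i-|\Phi|)^2+2|\Phi|^2$.

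Put $B=\sum_{a<m\le b}N(h_m)$. As functions of $(h_m(x))_m$, the vectors $\Phi(x)$ and $(S_i(x))_i$ vanish at zero and are 1-Lipschitz from $\ell_1$ to $\ell_\infty$. The map $(S_i)\mapsto(\psi_i)$ is 4-Lipschitz from $\ell_\infty$ to $\ell_1$, since each component is 2-Lipschitz and at most one component is non-zero at any point. Hence
$$N(\Phi)\le B,\qquad\sum_iN(\psi_i)\le4B.$$
Moreover $\|\Phi_i\|_*\le3\theta$. Integrating (6.3) and applying Lemma 2 gives
$$\|S\|^2\le\sum_i\|S_i\|^2+660\,\theta B.$$
The claim for $2\theta$ applies to each $S_i$. An index $m$ outside $\{t_i\}$ then receives the weight $(2\mu_m-2\theta)+\theta$. An index $m=t_i$, $i\ge1$, receives $\theta\le2\mu_m-\theta$. This proves (6.2).

Finally, let $a$ minimize $\mu_m$ and take $\theta=\mu_a$. Apply (6.2) to $r$ and to $-r$, both forwards and backwards from $a$. Use $\max_m|r_m-r_0|\le2\max_m|r_m-r_a|$, and let $\mu_m\downarrow\|r_m\|_*$. $\square$

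*Proof of Theorem 1:* Apply Lemma 3 to $R^kf,\ldots,R^Mf$. The summand with index $m$ is at most $150d\,\nu\lambda_m^2$, so (6.1) gives (3.1). Hence $\|\sup_{m\ge k}|F_m-f|\|\le(1+\sqrt{C_d})\|R^kf\|$, which tends to zero by Lemma 1(i). $\square$

*Proof of Theorem 2:* Fix $j$. Let $\xi$ be a non-decreasing step function of $X^{(j)}$, and let $E_\xi$ denote conditional expectation given $\xi$. We apply Lemma 3, under the law of $\xi$, to $r_m=E_\xi R^mf$. A stump in $\xi$ is a stump in $X^{(j)}$, so $\|r_m\|_*\le\|R^mf\|_*$.

For a leaf $\mathcal R$, the function $v=E_\xi\mathbf 1_{\mathcal R}$ is monotone by (D2), with values in $[0,1]$. Its level sets are half-lines, so Jensen's inequality gives
$$N(v)\le2\int_0^1\kappa(\{v>y\})\,dy\le2\kappa(\mathcal R).$$
Thus $N(E_\xi g)\le4$ for $g\in\mathcal D$. Use Lemma 3 and (6.1), refine $\xi$ so as to generate $X^{(j)}$, and then let $M\to\infty$. With $\Pi_j=\mathbb E[\,\cdot\,|X^{(j)}]$ we obtain
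$$\Big\|\sup_{m\ge k}|\Pi_j(f^*-F_m)|\Big\|\le C\|f^*-F_k\|.\tag{6.4}$$

Define $\Sigma(u_1,\ldots,u_p)=\sum_ju_j(X^{(j)})$ on the direct sum of the marginal $L_2$ spaces. By (D1), $\Sigma^*\Sigma=I+K$ with $K$ Hilbert–Schmidt. So $\Sigma$ has closed range $\mathcal V$ and a bounded right inverse $\Sigma^+$ on $\mathcal V$. On $\mathcal V$ we have $\sum_j\Pi_j=\Sigma\Sigma^*=I+K'$, where $K'=\Sigma K\Sigma^+$ is Hilbert–Schmidt.

For an orthonormal basis $(e_i)$ of $\mathcal V$, the function $G=(\sum_i(K'e_i)^2)^{1/2}$ is in $L_2(P)$, and $|K'u|\le G\|u\|$ a.e. Therefore, for $m\ge k$,
$$|f^*-F_m|\le\sum_j|\Pi_j(f^*-F_m)|+G\,\|f^*-F_k\|.$$
Now use (6.4) and Lemma 1(i). $\square$

### 6.3 Construction of the divergent example

We first build a finite additive model. Its starting point is the classical rearrangement of the Haar system of Ul'yanov and Olevskii (see Kashin and Saakyan, 1989).

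**Lemma 4** *For $0<\epsilon<1/2$ there are random variables $Z_1,\ldots,Z_J$ in finite cyclic groups, a Bernoulli$(\epsilon)$ variable $\zeta$, and a $\{0,1\}$-valued function $\chi$ of $Z=(Z_1,\ldots,Z_J)$ with $\mathbb E\chi\le2\epsilon$, such that:*

*(i) given $\zeta=0$, the $Z_i$ are independent and uniform;*

*(ii) the projections $\pi_k$ of $\chi$ onto the additive functions of $Z_1,\ldots,Z_k$ satisfy*
$$\mathbb P\big[\max_k\pi_k>1/\epsilon,\ \min_k\pi_k<-1/\epsilon\big]\ge1-3\epsilon.$$

Proof: Let $\omega,\omega'$ be independent and uniform on $(0,1)$, and let $Z_1$ encode the first $b$ binary digits of both. For a dyadic interval $D$ with $|D|>2^{-b}$, let $h_D$ be $-1$ on its left half, $+1$ on its right half and zero elsewhere. The sum of $h_D(\omega)$ over the $D$ with midpoint below $\omega$ is the number of ones among the first $b$ digits of $\omega$.

List the functions $b^{-1/2}h_D(\omega)$ by increasing midpoint, followed by the functions $-b^{-1/2}h_D(\omega')$ in the same order. Their partial sums $0=t_0,t_1,\ldots,t_K$ are functions of $Z_1$. They have mean zero, orthogonal increments and $\mathbb Et_k^2\le2$. As $b\to\infty$, $\max_kt_k\to\infty$ and $\min_kt_k\to-\infty$ in probability. Put
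$$\rho_k=\frac{1+t_k}{1+\mathbb Et_k^2}\quad(0\le k\le K),\qquad\rho_{K+1}=0,\qquad\phi_j=\rho_{j-1}-\rho_j.$$
Then $\mathbb E\rho_j\rho_k=\mathbb E\rho_k^2$ for $j\le k$, whence
$$\mathbb E\phi_j\rho_k=0\quad(j\le k),\qquad\sum_{j\le k}\phi_j=1-\rho_k.\tag{6.5}$$
Fix $b$ so that $\max_k\rho_k>2/\epsilon^2$ and $\min_k\rho_k<-2/\epsilon^2$ with probability at least $1-\epsilon$.

Take $\zeta$ independent of $Z_1$, and $c>0$ with $c|\phi_j|\le1$ for all $j$. Given $(\zeta,Z_1)$, let $\xi_{jl}$ $(j\le K+1,\ l\le L)$ be independent signs with means $c\zeta\phi_j$. Let $Z_2,\ldots,Z_J$ be these signs in lexicographic order. Then (i) holds.

Let $\mathcal V_k$ be the space of additive functions of $Z_1,\ldots,Z_{1+kL}$, and put
$$v_k=\zeta(1-\rho_k)+\epsilon\rho_k.$$
The difference $\zeta-v_k=(\zeta-\epsilon)\rho_k$ is orthogonal to all functions of $Z_1$. By (6.5) it is also orthogonal to $\xi_{jl}$ for $j\le k$. Thus $\zeta$ and $v_k$ have the same projection onto $\mathcal V_k$.

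As $L\to\infty$, the averages $\bar\xi_j=L^{-1}\sum_l\xi_{jl}$ tend to $c\zeta\phi_j$ in $L_2$. So the distance from $v_k$ to $\mathcal V_k$ tends to zero, and $\chi=\mathbf 1[\sum_j\bar\xi_j>c/2]$ tends to $\zeta$. Hence $\pi_{1+kL}\to v_k$ in $L_2$ for each $k$. Since $v_k=\epsilon\rho_k$ on $\{\zeta=0\}$, any large $L$ will do. $\square$

**The design.** For $s=1,2,\ldots$ we construct independent blocks of digits. Block $s$ uses Lemma 4 with $\epsilon_s=2^{-s}\epsilon$, and an integer $H=H_s\ge2$ chosen below. We mostly suppress the index $s$.

Put $q_i=8^{J-i}$. Let $a_i$ be uniform on the group of $Z_i$, and let $U_i$ and $U_i'$ be uniform on $H^{24q_i}$ and $H^{q_i}$ symbols. All of these are independent of each other and of $(Z,\zeta)$. Put $a_i'=Z_i-a_i$. The block contributes the digits
$$U_1,a_1,U_2,a_2,\ldots,U_J,a_J\ \text{ to }X^{(1)},\qquad U_J',a_J',\ldots,U_1',a_1'\ \text{ to }X^{(2)}.$$
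Each coordinate is the number in $[0,1]$ whose mixed-radix expansion consists of its digits from blocks $1,2,\ldots$ in turn. Let $P$ be the law of $X$. Almost surely the digits are functions of $X$.

Each coordinate has independent uniform digits, so it is uniform. Almost surely only finitely many $\zeta_s$ equal one. Given such a sequence $(\zeta_s)$, all late digits of both coordinates are independent and uniform, so $X$ has a density. With probability at least $1-\epsilon$ all $\zeta_s$ vanish, and then $X$ is uniform on the square. Thus $P$ has a density which is at least $1-\epsilon$.

Fix a learner with $d\ge3$. Let $\Theta=\{(1,1)\}$ for $\pm1$-trees, and otherwise let $\Theta=\{(n_1,n_2)\in\{1,2\}^2;\ n_1+n_2\le d-1\}$. Define
$$\alpha_i=24\sum_{l\le i}q_l,\qquad\beta_j=\sum_{l\ge j}q_l,\qquad e(i,j)=\min_{\Theta}\Big(\frac{\alpha_i}{n_1}+\frac{\beta_j}{n_2}\Big).$$
For each $(n_1,n_2)$, the expression in brackets increases by at least $q_k/2$ from $(k,k)$ to $(k+1,k+1)$. If $i>j$, its value at $(i,j)$ exceeds that at $(J,J)$ by at least $q_j/2-3q_j/7>1/2$. Hence $e(k,k)$ is increasing, and
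$$e(i,j)\ge e(k,k)+1/2\qquad\text{if }i>j\text{ or }i=j>k.\tag{6.6}$$

**Lemma 5** *There is $C_s\ge1$, depending only on the earlier blocks and on the finite model of block $s$, with the following property. Let $\sigma$ be a function of the digits of the earlier blocks, with $|\sigma|\le1$, which vanishes outside $[\eta,1-\eta]^2$ for some $\eta>0$. Then, for all $H$ and $1\le k\le J$,*
$$\|\sigma\pi_k\|_{\mathcal A}\le C_sH^{e(k,k)},\qquad\|\sigma(\chi-\pi_k)\|_*\le(d/\eta)\,C_sH^{-e(k,k)-1/2}.$$

Proof: Write $\pi_k=\sum_{i\le k}\varphi_i(Z_i)$. The function $\sigma\varphi_i(Z_i)$ is constant on the cells of the grid defined by the digits up to $a_i$ and up to $a_i'$. There are $O(H^{\alpha_i+\beta_i})$ cells. Fix $(n_1,n_2)\in\Theta$, and write side number $c$ of a cell as a difference of two half-lines if $n_c=1$. The cell's indicator becomes a signed sum of at most four leaf indicators.

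A side that is retained fixes $U_1,\ldots,U_i$, respectively $U_i',\ldots,U_J'$. So each of these leaves has
$$\kappa\le H^{-\alpha_i(1-1/n_1)-\beta_i(1-1/n_2)}.$$
Summing over the cells and minimizing over $\Theta$ gives $\|\sigma\varphi_i(Z_i)\|_{\mathcal A}=O(H^{e(i,i)})$. The first bound follows.

For the second bound put $w=\chi-\pi_k$. Then $\mathbb Ew=0$, and $\mathbb E[w|Z_i]=0$ for $i\le k$. A leaf which restricts at most one coordinate has $\langle\sigma w,\mathbf 1_{\mathcal R}\rangle=0$, because that coordinate and the earlier blocks are jointly independent of $Z$. So consider a leaf with $\mathcal R\cap[0,1]^2=I\times I'$ which meets $[\eta,1-\eta]^2$ and whose sides have $n_1,n_2\in\{1,2\}$ finite endpoints.

For $0\le i<J$, the digits preceding $a_{i+1}$ partition $[0,1]$ into intervals. Let $I^{[i]}$ be the union of those contained in $I$. Put $I^{[-1]}=\emptyset$, $I^{[J]}=I$ and $I_i=I^{[i]}\setminus I^{[i-1]}$. The event $X^{(1)}\in I_i$ does not involve $a_{i+1},\ldots,a_J$. For $i\ge1$, the set $I_i$ lies in two intervals of the preceding partition, so $(U_1,\ldots,U_i)$ takes at most two values on it.

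In the same way, split $I'$ into $I'_{J+1},\ldots,I'_1$. The event $X^{(2)}\in I_j'$ does not involve $a'_1,\ldots,a'_{j-1}$, and for $j\le J$ the vector $(U'_j,\ldots,U'_J)$ takes at most two values on it.

If $i<j$, then $\sigma\mathbf 1_{I_i\times I_j'}$ is independent of $Z$. If $i=j$, its conditional law given $Z$ depends only on $Z_i$. Thus only the pairs $(i,j)$ in (6.6) contribute to $\langle\sigma w,\mathbf 1_{\mathcal R}\rangle$. For these pairs we show that
$$P(I_i\times I_j')\le(6/\eta)\,\kappa(\mathcal R)\,H^{-e(i,j)}.\tag{6.7}$$
The left side is always at most $4H^{-\alpha_i-\beta_j}$, which settles $\pm1$-trees. For the other learners, $(n_1,n_2)\in\Theta$ and $P(\mathcal R)\ge|I||I'|/2$. A side with one finite endpoint has length at least $\eta$ within $[0,1]$.

- For $(n_1,n_2)=(1,1)$, use $\kappa(\mathcal R)\ge\eta/\sqrt2$.
- For $(2,2)$, take the geometric mean of the two bounds $P(\mathcal R)$ and $4H^{-\alpha_i-\beta_j}$.
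- For $(2,1)$, the $U_l'$ are independent of $X^{(1)}$, so the left side is at most $2H^{-\beta_j}|I_i|\le2H^{-\beta_j}(2H^{-\alpha_i}|I|)^{1/2}$. Now use $|I|\le2P(\mathcal R)/\eta$. The case $(1,2)$ is symmetric.

This proves (6.7). There are at most $J^2$ contributing pairs, and $\sup|w|$ does not depend on $H$. The second bound follows from (6.6) and (2.1). $\square$

We now choose the integers $H_s>s$ successively so that
$$sC_s^2H_s^{-1/2}<\delta\big(1/(sJ_s)\big).\tag{6.8}$$
This choice does not depend on the learner.

*Proof of Theorem 3:* Fix a learner and an integer $l\ge1$. Let $\mathcal U_l$ consist of the $f\in L_2(P)$ for which there are finitely many functions $u_1,\ldots,u_J$ and numbers $A_k\ge l$ with
$$\|u_k\|_{\mathcal A}<A_k,\qquad dA_k\|f-u_k\|_*<\delta\big(1/(lJ)\big),\qquad P\big[\max_ku_k>l,\ \min_ku_k<-l\big]>1-1/l.\tag{6.9}$$
Since $\|\cdot\|_*\le\|\cdot\|$, this set is open in $L_2(P)$. Let $\mathcal F$ consist of the $[0,1]$-valued functions which belong to every $\mathcal U_l$, for each of the countably many learners.

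(i) Let $f\in\mathcal F$. Lemma 1(ii) gives indices $m_k\ge l$ with $\|F_{m_k}-u_k\|^2\le1/(lJ)$. By Chebyshev's inequality,
$$P\big[\sup_mF_m>l-1,\ \inf_mF_m<1-l\big]\ge1-2/l.$$
Letting $l\to\infty$ proves the divergence. Convergence in norm follows from Lemma 1(i), since quadrants are leaves.

Adding independent predictors increases neither $\|u_k\|_{\mathcal A}$ nor the supremum over leaves in (2.1) for $r=f-u_k$. So it increases $\|f-u_k\|_*$ by a factor of at most $d$, which (6.9) allows for.

(ii) Let $Q$ be a rectangle determined by finitely many digits, at positive distance from the boundary of the square, with $P(Q)>1-1/l$. Let $f_1$ and $\sigma$ depend on finitely many digits, with $0\le f_1\le1$, $|\sigma|\le1$ and $\{\sigma\ne0\}=Q$. Then
$$f_1+\sigma\chi_s\in\mathcal U_l\qquad\text{for all large }s.\tag{6.10}$$
Indeed, take $u_k=f_1+\sigma\pi_k$ and $A_k=(\|f_1\|_{\mathcal A}+2)C_sH_s^{e(k,k)}\ge s$. The first two conditions in (6.9) follow from Lemma 5 and (6.8). The third follows from Lemma 4(ii), since $\epsilon_s\to0$.

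Indicators $f_1$ which depend on finitely many digits are dense among all indicators. With $\sigma=(1-2f_1)\mathbf 1_Q$, the function in (6.10) is an indicator which differs from $f_1$ with probability at most $2\epsilon_s$. So $\mathcal U_l$ is dense among the indicators.

Given a continuous $f_0$ with values in $[0,1]$ and a small $t>0$, choose $f_1$ with $0\le f_1\le1-t$ and $|f_1-f_0|\le2t$. Take $\sigma=t\mathbf 1_Q$. The function in (6.10) lies between $\max(f_0-3t,0)$ and $\min(f_0+3t,1)$. Approximate it in $L_2(P)$ by continuous functions, and truncate these at the same two bounds. Since $\mathcal U_l$ is open, it contains a continuous $[0,1]$-valued function within $3t$ of $f_0$.

Thus $\mathcal U_l$ is open and dense in both complete metric spaces, and Baire's theorem applies. $\square$

### 6.4 Samples

A subscript $n$ refers to $P_n$. We use the Vapnik–Chervonenkis bound: $P_n-P=o_P(1)$ uniformly over classes of sets of VC dimension $o(n)$ (see van der Vaart and Wellner, 1996).

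*Proof of Theorem 4(i):* Put $\varepsilon_i=Y_i-f(X_i)$ and let $K_n=o(n)$. We first show that
$$\sup\{|\langle\varepsilon,v\rangle_n|;\ \|v\|_n\le1,\ v\text{ a step function with at most }K_n\text{ jumps}\}=o_P(1).\tag{6.11}$$
Sort the observations by $X_i$ and form consecutive groups of a fixed size $L$. The groups on which $v$ is constant contribute at most the empirical norm of the group means of $\varepsilon$. The expected square of this norm is at most $\mathbb E\varepsilon_1^2/L$. At most $(K_n+1)L=o(n)$ observations remain. By Cauchy–Schwarz and the integrability of $\varepsilon_1^2$, they contribute $o_P(1)$ uniformly. Letting $L\to\infty$ gives (6.11).

Fix $\eta>0$ and a step function $u$ with $\|f-u\|<\eta$. Put $D_m=\|\hat F_m-u\|_n$. The following statements hold with probability tending to one. By (6.11), for all $m\le m_n$,
$$\|Y-\hat F_m\|_n^2-\|Y-u\|_n^2\ge D_m^2-2\eta D_m\ge-\eta^2.$$
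By Lemma 1(i) under $P_n$, the left side is at most $\eta^2$ for $m=k_n$. So $D_{k_n}\le3\eta$, and the training error drops by at most $2\eta^2$ between $k_n$ and $m_n$. Theorem 1, applied to $P_n$, now shows that
$$G=\max_{k_n\le m\le m_n}|\hat F_m-u|\quad\text{satisfies}\quad\|G\|_n\le C\eta,$$
where $C$ depends only on $d$.

The set $\{G>\sqrt\eta\}$ is a union of $o(n)$ intervals. Hence $P[G>\sqrt\eta]\le C^2\eta+o_P(1)$. Also $P[|f-u|>\sqrt\eta]\le\eta$, and $\eta$ is arbitrary. $\square$

*Proof of Theorem 4(ii) and Remark 2:* Fix $l$, and take $u_k$ and $A_k$ from (6.9). The law of large numbers, applied to a finite representation of $u_k$, gives $\|u_k\|_{\mathcal A,n}<A_k$ with probability tending to one.

The function $Y-u_k$ is bounded. So leaves of small probability make a small contribution to the empirical supremum in (2.1), and the uniform law of large numbers over rectangles handles the others. Thus
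$$\|Y-u_k\|_{*,n}\le d\|f-u_k\|_*+o_P(1).$$
By Lemma 1(ii) under $P_n$, there is a constant $M_l$ such that, with probability tending to one, there are indices $i_k\in[l,M_l]$ with $P_n[|\hat F_{i_k}-u_k|>1]\le1/(lJ)$. These sets are unions of a bounded number of rectangles, so $P_n$ can be replaced by $P$ up to $o_P(1)$. Hence, for all large $n$,
$$\mathbb P\Big[\max_{l\le m\le M_l}\hat F_m(X)>l-1,\ \min_{l\le m\le M_l}\hat F_m(X)<1-l\Big]\ge1-3/l.$$
Let $k_n\to\infty$ so slowly that this holds with $l=k_n$ and that $M_{k_n}\le m_n$.

A minimal node size can only decrease $\|\cdot\|_{*,n}$. If it is $o(n)$, each of the finitely many trees representing the $u_k$ is admissible with probability tending to one, once nodes of probability zero are pruned. The proof then applies unchanged. $\square$
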